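# Weighted principal components can hide the slope in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In heteroscedastic functional linear regression, the weights used for least squares can also be used to construct the principal component basis. We ask how many functions from this basis are needed when the variance is modelled as the $c$th power of the mean. For Gaussian curves and $c>1$, the number grows polynomially with sample size, however smooth the slope is. We find it to first order, including the constant. For $c\le3$ the transition is abrupt: the predictor converges to zero below the critical number of components, and is consistent just above it. For $c>3$ the transition is gradual and follows an explicit arctangent law. When $1\le c\le 2$, the leading components also miss the slope for non-Gaussian curves and for weights estimated from the same sample.

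**Keywords**: Eigenfunction; functional data analysis; heteroscedasticity; Lamperti distribution; phase transition; power-of-the-mean model; principal component analysis; random matrix; weighted least squares.

## 1 Introduction

In the functional linear model a scalar response depends on a random curve, defined on a compact interval $\mathcal I$, through

$$Y=\mu(X)+\epsilon,\qquad \mu(x)=\alpha+\int_{\mathcal I}\beta\,x,\qquad E(\epsilon\mid X)=0. \tag{1}$$

Predictors are commonly obtained by regressing $Y$ on a few leading principal components of $X$. For heteroscedastic errors, Delaigle, Hall and Apanasovich (2009) proposed weighting the $i$th observation by $|\hat\mu(X_i)|^{-c}$, where $\hat\mu$ is a pilot estimator. This is the power-of-the-mean model (Carroll and Ruppert, 1988). They gave two implementations and found them numerically close. One keeps the ordinary basis, and the other recomputes the principal components from the weighted data. Their theorem treats the first, with a known basis and bounded weights.

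The second implementation raises a question of its own: how many weighted principal components does it take to represent $\beta$? The weights are a function of $\int\beta X$, so the basis depends on the function it is meant to approximate. Moreover, the largest weights go to curves near the hyperplane $\mu=0$, and those curves vary in every direction except that of $\beta$. In finite dimensions this would push $\beta$ towards the last component. In a function space there is no last component, and it is not clear where $\beta$ goes.

We give three results. First, for Gaussian curves with eigenvalues of order $j^{-a}$, we show that the slope is carried by components with index of order

$$n^{(c-1)/(a+c-1)}\quad(1<c<3),\qquad (n^2/\log n)^{1/(a+2)}\quad(c=3),\qquad n^{2/(a+2)}\quad(c>3).$$

We obtain the constants, the limiting distribution of the slope over the components, and the limit of the predictor. Secondly, for $1\le c\le2$ we identify the eigenvalue at which the slope is found, without assuming normality and for any consistent pilot. Thirdly, we show that in the Gaussian case with $1<c\le 2$ the critical index is unchanged when a stable pilot is computed from the same sample.

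Rates for unweighted functional principal component regression were found by Cai and Hall (2006) and Hall and Horowitz (2007). Finer analyses of unweighted principal component regression include Green and Romanov (2024) and Kim *et al.* (2026). Baby *et al.* (2023) and Sarantsev (2026) show, in finite-dimensional problems, that weighting can improve convergence rates when the error variance comes close to zero. Jolliffe (1982) and Hadi and Ling (1998) give examples in which components of low variance carry the signal.

The closest work concerns spectral methods for phase retrieval. Wang *et al.* (2018) use the near-orthogonality of the signal to covariates with small responses. Lu and Li (2020) and Mondelli and Montanari (2019) find phase transitions for an extreme eigenvector of a weighted covariance matrix, with bounded weights and dimension proportional to $n$. Here the dimension is infinite, the weights have infinite mean, and the signal lies in the interior of the spectrum, so those results do not apply.

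Our proofs use the leave-one-out method of random matrix theory. The equations in Lemma 1 are those known for separable covariance matrices (see Paul and Silverstein, 2009), and Cheng and Montanari (2024) develop unweighted infinite-dimensional approximations of this kind. The exponent $a+c-1$ reflects a rule for free multiplicative convolution of heavy-tailed laws; see Biane's appendix to Bercovici and Pata (1999), and Kołodziejek and Szpojankowski (2022). The limit law for $c>3$ arose in Lamperti's (1958) work on occupation times.

## 2 Methodology

### 2.1 Weighted principal component basis

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent pairs from (1). Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal I)$. We assume throughout that $\beta\in L^2(\mathcal I)$ and $\beta\ne0$.

Let $\hat\mu(x)=\hat\alpha+\langle\hat\beta,x\rangle$ be a pilot that does not vanish at any $X_i$. The ideal choice $\hat\mu=\mu$ is allowed. Put $w_i=|\hat\mu(X_i)|^{-c}$, let $\bar X_w$ and $\bar Y_w$ be the weighted means, and define

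$$\hat K_w=\frac1n\sum_{i=1}^n w_i\,(X_i-\bar X_w)\otimes(X_i-\bar X_w)=\sum_k\hat\omega_k\,\hat\phi_k\otimes\hat\phi_k, \tag{2}$$

where $\hat\omega_1\ge\hat\omega_2\ge\cdots$ and the $\hat\phi_k$ are orthonormal. Dividing by $n$ rather than $\sum_i w_i$ does not affect the eigenfunctions. Weighted least squares on the first $r\le n-1$ of them gives

$$\check\mu_r(x)=\bar Y_w+\langle\check\beta_r,x-\bar X_w\rangle,\qquad 
\check\beta_r=\sum_{k\le r}\frac{\hat\phi_k}{n\hat\omega_k}\sum_{i=1}^n w_iY_i\langle X_i-\bar X_w,\hat\phi_k\rangle. \tag{3}$$

This is predictor (16) of Delaigle *et al.* (2009), with the exponent $c$ taken as given. We write $\Pi_r$ for the orthogonal projection onto the span of $\hat\phi_1,\ldots,\hat\phi_r$.

### 2.2 The critical number of components

To count components exactly we assume that

$$\begin{gathered}X\text{ is Gaussian, and its covariance operator }K\text{ is injective,}\\ \text{with eigenvalues }\theta_j\sim Bj^{-a}\text{ for some }B>0\text{ and }a>1.\end{gathered} \tag{4}$$

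Let $f>0$ be the value at zero of the density of $\mu(X)$. For $c>1$ define

$$\kappa(u)=\int_0^\infty\frac{dx}{1+x^u}=\frac{\pi/u}{\sin(\pi/u)},\qquad b=a+c-1,\qquad D=B(2f)^c\,\frac{\kappa(a)^a\kappa(c)^c}{\kappa(b)^b}. \tag{5}$$

The critical number of components is

$$r_n=\begin{cases}\big\{D\|\beta\|^2n^{c-1}\big/E|\mu(X)|^{2-c}\big\}^{1/b},&1<c<3,\\[4pt]
\big\{(a+2)D\|\beta\|^2n^2\big/(2af\log n)\big\}^{1/(a+2)},&c=3,\\[4pt]
\kappa(b)^{-1}\big\{12Bf^2\|\beta\|^2\kappa(a)^a\kappa(c)^3n^2\big/\kappa(c/3)\big\}^{1/(a+2)},&c>3.\end{cases} \tag{6}$$

The corresponding eigenvalue is $t_n=Dn^{c-1}r_n^{-b}$. Finally, put $\rho=\min\{1,(a+2)/b\}$ and

$$F(y)=\begin{cases}1(y>1),&1<c\le3,\\[2pt](\pi\rho)^{-1}\arg\big(1+y^{a+2}e^{\mathrm i\pi\rho}\big),&c>3.\end{cases} \tag{7}$$

In the second case $F$ increases continuously from $F(0)=0$ to $F(\infty)=1$, and $F(1)=\frac12$.

## 3 Theoretical properties

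All limits of random quantities are in probability. We require the pilot to be consistent:

$$|\hat\alpha-\alpha|+\|\hat\beta-\beta\|\to0. \tag{8}$$

Let $\mathcal X$ be the sigma-field generated by the pilot and $X_1,\ldots,X_n$, and put $\eta_n=\max_i|\hat\mu(X_i)-\mu(X_i)|$.

**Theorem 3.1.** *Assume (4) and (8), that $c>1$, and that the pilot is independent of the sample. Let $r/r_n\to y\in[0,\infty]$, where $y\ne1$ if $c\le3$. Then*

$$\hat\omega_r/t_n\to y^{-b}, \tag{9}$$

$$\|\Pi_r\beta\|^2/\|\beta\|^2\to F(y), \tag{10}$$

$$E\{\check\mu_r(x)\mid\mathcal X\}\to F(y)\,\mu(x)\quad\text{for each }x\in L^2(\mathcal I). \tag{11}$$

*If in addition $y<\infty$ and $\operatorname{var}(\epsilon\mid X)\le C|\mu(X)|^c$, then*

$$\operatorname{var}\{\check\mu_r(x)\mid\mathcal X\}=O_p(n^{-1}+\eta_n^c\,r_n^a). \tag{12}$$

In particular, under the last assumptions $\check\mu_r(x)\to F(y)\mu(x)$ whenever $\eta_n^cr_n^a\to0$. This condition holds for ideal weights. For $c\le2$ it also holds if $\eta_n^2=o_p(n^{-a/(a+1)})$.

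For the next theorem we replace (4) by the following condition:

$$\begin{gathered}E\|X\|^2<\infty,\quad P\{\mu(X)=0\}=0,\quad\text{and}\quad E\{|\mu(X)|^{-c}g(X)^2\}=\infty\\ \text{for every continuous affine functional }g\text{ that is not a multiple of }\mu.\end{gathered} \tag{13}$$

For $c\ge1$, any Gaussian $X$ with injective covariance satisfies (13), because $E\{g(X)^2\mid\mu(X)=u\}$ is continuous and positive at $u=0$. So does any finite mixture of such distributions.

**Theorem 3.2.** *Assume (8) and (13), and that $1\le c\le2$. The pilot may depend on the sample in any way. Put $t_0=E|\mu(X)|^{2-c}/\|\beta\|^2$. Then $\hat\omega_k\to\infty$ for each fixed $k$, and for each $\delta>0$,*

$$\sum_{k:\,|\hat\omega_k-t_0|<\delta}\langle\beta,\hat\phi_k\rangle^2\to\|\beta\|^2.$$

Call a pilot *stable* if it is a symmetric function of the $n$ data pairs and, for some $\zeta>0$ and some $(\alpha',\beta')$ independent of $(X_1,X_2)$,

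$$P\big(|\hat\alpha-\alpha'|+\|\hat\beta-\beta'\|>r_n\,n^{-1-\zeta}\big)=O(n^{-2}). \tag{14}$$

**Theorem 3.3.** *Assume (4) and (8), that $c>1$, and that the pilot is stable. Let $r/r_n\to y$. Then (9) holds, and so does (10) if $c\le2$ and $y\neq1$.*

*Under (4), the unweighted principal component estimator with $k\to\infty$ components is stable and satisfies (8), provided that $\epsilon$ has all moments finite, $\theta_k-\theta_{k+1}\ge k^{-A}$ for some $A$, and $k\le n^{\zeta'}$ for a sufficiently small $\zeta'>0$.*

We draw the following conclusions.

(i) Smoothness of the slope does not help. Suppose that $\beta$ is the leading eigenfunction of $K$, and that the weights are exactly the inverse variances. Weighted least squares on that one function is root-$n$ consistent, by the Gauss–Markov theorem. Yet $\check\mu_r(x)\to0$ whenever $r=o(r_n)$. Thus the two implementations of weighting are not asymptotically equivalent.

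(ii) If $a\le\min(c-1,2)$, every cut-off $r=O(n^{1/2-\eta})$ with $\eta>0$ is $o(r_n)$. The weighted basis then fails over the whole range of cut-offs considered by Delaigle *et al.* (2009). This does not conflict with their theorem, which assumes a fixed basis and bounded weights.

(iii) For $1<c\le3$, almost all of $\|\beta\|^2$ is carried by $o(r_n)$ consecutive components near index $r_n$. For $c>3$ it is spread over a number of components of order $r_n$. Truncation within that range multiplies every prediction by the same factor $F(y)$.

(iv) The boundary $c=1$ is sharp. Under (4), with ideal weights and $c<1$, the operator $\hat K_w$ converges in norm to a compact injective operator. If $r\to\infty$, then $v=(I-\Pi_r)\beta$ satisfies $\langle v,\hat K_wv\rangle\le\hat\omega_r\|\beta\|^2\to0$. Hence $v\to0$ weakly, and $\|v\|^2=\langle v,\beta\rangle\to0$. The same argument applies to any fixed, positive, bounded weight function, such as is obtained by adding a positive constant to the variance model.

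(v) Theorem 3.2 gives a check that can be made on data. Since $n^{-1}\sum_i|\hat\mu(X_i)|^{2-c}/\|\hat\beta\|^2\to t_0$, a search over cut-offs should continue until the eigenvalues in (2) are clearly below this value.

(vi) We do not determine the limit at $y=1$ when $c\le3$. For pilots computed from the same sample, our conclusions concern the basis, and hence every slope estimator in its span. We do not claim (11) or (12) in that case.

## 4 Numerical illustrations

The values below are evaluations of the limit formulae, not simulation results. Let $X$ be Brownian motion on $[0,1]$, let $\alpha=0$, and let $\beta(u)=\sqrt2\sin(\pi u/2)$. One ordinary principal component represents $\beta$ exactly. Here $a=2$, $B=\pi^{-2}$ and $f^2=\pi/8$.

For a constant coefficient of variation, $c=2$, formula (6) gives

$$r_n=(81\sqrt3\,n/256)^{1/3}\approx0.818\,n^{1/3}.$$

This equals $3.8$, $8.2$ and $17.6$ when $n=10^2$, $10^3$ and $10^4$, respectively.

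The gradual transition has its simplest form at $c=7$, where $r_n\approx0.961\,n^{1/2}$ and $F(y)=(2/\pi)\arctan(y^4)$. With $r_n/2$, $r_n$ and $2r_n$ components, the limiting predictions are $4\%$, $50\%$ and $96\%$ of the true value.

## 5 Proofs of theorems

### 5.1 Preliminaries

Put $p_i=w_i/n$. We repeatedly use the identity

$$\langle v,\hat K_wv\rangle=\min_{z\in\mathbb R}\sum_ip_i\big(z+\langle v,X_i\rangle\big)^2. \tag{15}$$

For a nonnegative trace-class operator $A$ and $t>0$, let $\mathcal N_t(A)=\operatorname{tr}\{A(A+t)^{-1}\}$. This is increasing in $A$. It changes by at most $k$ under a perturbation of rank $k$, and by at most $\operatorname{tr}(A')/t$ when a nonnegative $A'$ is added.

Convergence in probability can be checked along subsequences. We may therefore assume that any countable family of limits already established holds almost surely.

In sections 5.1–5.5 we prove Theorem 3.1, working conditionally on the pilot. Put

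$$U_i=\hat\mu(X_i),\qquad e=\hat\beta/\|\hat\beta\|,\qquad\gamma=K\hat\beta/\langle\hat\beta,K\hat\beta\rangle,$$

so that $\langle\hat\beta,\gamma\rangle=1$. By normality,

$$X_i=x_0+U_i\gamma+V_i, \tag{16}$$

where $x_0$ is nonrandom and the $V_i$ are independent centred Gaussian curves. The $V_i$ are independent of the $U_i$, are orthogonal to $e$, and have covariance $K_0=K-\langle\hat\beta,K\hat\beta\rangle\,\gamma\otimes\gamma$.

By interlacing, the positive eigenvalues $\lambda_j$ of $K_0$ satisfy $\theta_{j+1}\le\lambda_j\le\theta_j$. By (8), $x_0$, $\gamma$ and $K_0$ converge in norm, and the null space of the limit of $K_0$ is spanned by $\beta$. The normal density $f_n$ of $U_i$ converges uniformly to that of $\mu(X)$.

If $h\to0$ and $nh\to\infty$, Chebyshev's inequality gives

$$\#\{i:|U_i|\le h\}\sim2fnh,\qquad\sum_ip_i\,1(|U_i|>h)\sim2fh^{1-c}/(c-1).$$

Relabel the data so that $p_1>\cdots>p_n$. It follows that, if $k\to\infty$ and $k=o(n)$,

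$$p_k\sim n^{-1}(2fn/k)^c,\qquad\sum_{i>k}p_i\sim kp_k/(c-1). \tag{17}$$

Let $d=\lfloor r_n\rfloor$. Both $d$ and $n/d$ grow at least as fast as a positive power of $n$. For a fixed rational $\tau>0$ define

$$t=\tau t_n,\qquad N_*=\kappa(b)\tau^{-1/b}r_n,\qquad h=\frac{N_*}{2f\kappa(c)n},\qquad q_*=nh^c,$$

$$p_i^*=\frac{p_i}{1+p_iq_*}=\frac1{n(|U_i|^c+h^c)}.$$

By (17),

$$t\asymp d\,p_d\lambda_d,\qquad q_*\asymp1/p_d,\qquad p_i^*\asymp\min(p_i,p_d). \tag{18}$$

Put $M_k=\int u^k(|u|^c+h^c)^{-1}f_n(u)\,du$. Then $M_0\sim2f\kappa(c)h^{1-c}$, and $M_2$ is asymptotic to

$$E|\mu(X)|^{2-c},\qquad 2f\log(1/h),\qquad\tfrac23f\kappa(c/3)h^{3-c}$$

in the cases $c<3$, $c=3$ and $c>3$, respectively. Substituting (6) gives, in each case,

$$M_2\sim\|\beta\|^2\,t_n\,\tau^{1-\rho}. \tag{19}$$

Since $f_n$ is a normal density, $|f_n(u)-f_n(-u)|\le C|u|\{f_n(u)+f_n(-u)\}$, and so $|M_1|\le CM_2$. Also $M_2=o(M_0)$. Therefore $M_1^2=o(M_0M_2)$.

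Define $n$-vectors by $\xi_i^{(0)}=M_0^{-1/2}$ and $\xi_i^{(1)}=M_2^{-1/2}U_i$. We claim that, for $k,l\in\{0,1\}$,

$$\max_ip_i^*(\xi_i^{(k)})^2=O(1/d),\qquad\sum_ip_i^*\xi_i^{(k)}\xi_i^{(l)}\to1(k=l). \tag{20}$$

The first assertion holds deterministically for $k=0$. It does so also for $k=1$ and $c\ge2$, because $M_2\ge C^{-1}h^{3-c}$. For $k=1$ and $c<2$ it follows from $\max_i|U_i|=o_p(\log n)$.

The sums in (20) have means converging to the stated limits. Their variances are $O(1/d)$ by the deterministic bounds, except when $k=l=1$ and $c<2$, in which case the variance is $O(1/n)$. This proves (20).

From here until section 5.6 we condition also on the $U_i$.

### 5.2 Eigenvalues

Let $W=\operatorname{diag}(p_i)$, let $T$ be the $n\times n$ matrix with entries $(p_ip_k)^{1/2}\langle V_i,V_k\rangle$, and put $R=t(T+t)^{-1}$. Then $0\le R\le I$. Also $T=\sum_j\lambda_jg_jg_j^{\mathrm T}$, where the $g_j$ are independent centred Gaussian vectors with covariance $W$.

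**Lemma 1.** $\sum_i|R_{ii}-(1+p_iq_*)^{-1}|=o_p(d)$, *and* $\mathcal N_t(T)=N_*+o_p(d)$.

*Proof.* Let $m=\lceil d/\log d\rceil$, and replace $p_i$ and $\lambda_j$ by zero for $i,j\le m$. This changes $R$ by a matrix of rank at most $3m$ and norm at most one. Both quantities in the lemma therefore change by $O(m)=o(d)$.

Rescale so that $p_d=\lambda_d=1$. Then $t/d$ converges to a constant $\tau'\in(0,\infty)$. Let $\ell$ denote a fixed power of $\log d$, not necessarily the same at each appearance. By (4) and (17),

$$\max_ip_i+\max_j\lambda_j\le\ell,\qquad\sum_ip_i+\sum_j\lambda_j\le\ell d.$$

Put $S=\sum_ip_iV_i\otimes V_i$, and let $S_i$ be the same sum without its $i$th term. Define

$$q=\operatorname{tr}\{K_0(S+t)^{-1}\},\qquad s=\operatorname{tr}\{W(T+t)^{-1}\}.$$

The Sherman–Morrison formula gives $R_{ii}=(1+p_iq_i)^{-1}$, where $q_i=\langle V_i,(S_i+t)^{-1}V_i\rangle$. Given $S_i$, the variance of $q_i$ is at most $2\sum_j\lambda_j^2/t^2$. Its conditional mean differs from $q$ by at most $\max_j\lambda_j/t$, since $S-S_i$ has rank at most one. Hence $E|q_i-q|\le\ell d^{-1/2}$, and

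$$E\sum_i(1+p_i)\,\big|R_{ii}-(1+p_iq)^{-1}\big|\le\ell d^{1/2}=o(d). \tag{21}$$

Now $\mathcal N_t(T)=\sum_i(1-R_{ii})$ and $ts=\sum_ip_iR_{ii}$. Therefore

$$\mathcal N_t(T)=\sum_i\frac{p_iq}{1+p_iq}+o_p(d),\qquad ts=\sum_i\frac{p_i}{1+p_iq}+o_p(d).$$

Similarly, $\mathcal N_t(T)=\sum_j\lambda_js_j/(1+\lambda_js_j)$, where $s_j=g_j^{\mathrm T}(T-\lambda_jg_jg_j^{\mathrm T}+t)^{-1}g_j$. The same two bounds give $E|s_j-s|\le\ell d^{-1/2}$, and so

$$\mathcal N_t(T)=\sum_j\frac{\lambda_js}{1+\lambda_js}+o_p(d).$$

For fixed $q$ and $s$, these three sums, divided by $d$, converge respectively to $\kappa(c)q^{1/c}$, $\kappa(c)q^{1/c-1}$ and $\kappa(a)s^{1/a}$. Each sum is monotone in its argument. Thus every limit point of $(q,s)$ in $[0,\infty]^2$ satisfies

$$\kappa(c)q^{1/c}=\kappa(a)s^{1/a},\qquad\tau's=\kappa(c)q^{1/c-1}.$$

As $q$ increases, the first equation makes $s$ increase from $0$ to $\infty$, and the second makes it decrease from $\infty$ to $0$. There is therefore exactly one solution, and it is finite and positive.

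In the original units, with $N=\mathcal N_t(T)$, the equations read

$$N\sim2f\kappa(c)\,n(q/n)^{1/c}\sim\kappa(a)(Bs)^{1/a}\sim tsq.$$

By (5), they give $N\sim N_*$ and $q\sim q_*$. Replacing $q$ by $q_*$ changes the terms $(1+p_iq)^{-1}$ by a total of $o_p(d)$. Together with (21), this proves the lemma. ∎

By (16), $\hat K_w-S$ has bounded rank. Moreover $S$ and $T$ have the same nonzero eigenvalues. Lemma 1 thus gives, for every rational $\tau>0$,

$$\frac1{r_n}\sum_k\frac{\hat\omega_k/t_n}{\hat\omega_k/t_n+\tau}\to\kappa(b)\tau^{-1/b}=\int_0^\infty\frac{y^{-b}}{y^{-b}+\tau}\,dy. \tag{22}$$

The functions $z\mapsto(z+1)/(z+\tau)$ span a dense subspace of $C[0,\infty]$. Apply this fact to the finite measures that put mass $r_n^{-1}z/(z+1)$ at each point $z=\hat\omega_k/t_n$. We obtain $r_n^{-1}\#\{k:\hat\omega_k>zt_n\}\to z^{-1/b}$ for every $z>0$, which proves (9).

### 5.3 Quadratic forms

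For $\xi\in\mathbb R^n$ define the ridge regression criterion

$$Q(\xi)=\min_u\Big\{\sum_ip_i\big(\xi_i+\langle u,V_i\rangle\big)^2+t\|u\|^2\Big\}=\xi^{\mathrm T}W^{1/2}RW^{1/2}\xi.$$

Note that $Q^{1/2}$ is a norm.

**Lemma 2.** *For nonrandom $\xi$ we have $E\,Q(\xi)\le C\sum_ip_i^*\xi_i^2$. If $\sum_ip_i^*\xi_i^2=O(1)$ and $\max_ip_i^*\xi_i^2=O(1/d)$, then $Q(\xi)-\sum_ip_i^*\xi_i^2\to0$.*

*Proof.* For the inequality, it suffices to treat separately vectors supported on $i>d$ and on $i\le d$. In the first case take $u=0$ and use (18).

In the second case, choose $u$ in the span of the first $3d$ eigenfunctions of $K_0$ so as to minimise $\langle u,K_0u\rangle$ subject to $\langle u,V_i\rangle=-\xi_i$ for $i\le d$. The minimum is $\xi^{\mathrm T}(ZZ^{\mathrm T})^{-1}\xi$, where $Z$ is a $d\times3d$ standard Gaussian matrix. By the inverse Wishart formula its mean is $|\xi|^2/(2d-1)$. This $u$ is independent of $V_i$ for $i>d$, so

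$$E\,Q(\xi)\le\Big(\sum_{i>d}p_i+\frac t{\lambda_{3d}}\Big)\frac{|\xi|^2}{2d-1}\le Cp_d|\xi|^2.$$

In view of (18), the inequality follows.

For the second assertion, fix $\delta>0$ and set $\xi_i=0$ for $i\le\delta d$. By the inequality just proved, this changes $Q(\xi)^{1/2}$ by a variable with second moment $O(\delta)$. It changes $\sum_ip_i^*\xi_i^2$ by $O(\delta)$. It therefore suffices to treat the truncated vector.

Since $p_iq_*$ is bounded for $i>\delta d$, the vector $z=W^{1/2}\xi$ now satisfies $|z|=O(1)$ and $\max_iz_i^2=O(1/d)$. Lemma 1 gives

$$\sum_iz_i^2R_{ii}-\sum_ip_i^*\xi_i^2\to0.$$

Changing the sign of any one $V_i$ preserves the joint distribution, so the variables $R_{ik}$, $i<k$, are orthogonal in $L^2$. As $\sum_kR_{ik}^2\le1$,

$$E\Big(\sum_{i\ne k}z_iz_kR_{ik}\Big)^2=2\sum_{i\ne k}z_i^2z_k^2\,ER_{ik}^2\le2|z|^2\max_kz_k^2\to0.\qquad∎$$

Apply Lemma 2 to $\xi^{(0)}$, to $\xi^{(1)}$ and to their sum. By (20), the Gram matrix of the two vectors under $Q$ converges to the identity. Writing $\mathbf U=(U_i)$ and $\mathbf 1=(1,\ldots,1)$, we conclude that

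$$\Sigma\equiv\min_{z\in\mathbb R}Q(\mathbf U+z\mathbf 1)\sim M_2. \tag{23}$$

### 5.4 Location of the slope

For $v\in L^2(\mathcal I)$ write $v_\perp=v-\langle v,e\rangle e$.

**Lemma 3.** *If the random function $v$ satisfies $\|v\|^2+\langle v,\hat K_wv\rangle/t_n=O_p(1)$, then $\langle v_\perp,G_n\rangle\to0$ for every tight sequence $G_n$ of random elements of $L^2(\mathcal I)$.*

*Proof.* By (15) and (16),

$$\langle v,\hat K_wv\rangle\ge p_d\min_{z,z'}\sum_{i\le d}\big(z+z'U_i+\langle v,V_i\rangle\big)^2=dp_d\langle v,\tilde Kv\rangle.$$

Here $d\tilde K$ is distributed as a sum of $d-2$ independent copies of $V_1\otimes V_1$, so $\|\tilde K-K_0\|\to0$. Since $t_n/(dp_d)\asymp\lambda_d\to0$, we obtain $\langle v_\perp,K_0v_\perp\rangle=\langle v,K_0v\rangle\to0$.

Any weak limit point of a bounded sequence $v_\perp$ with this property is both parallel and orthogonal to $\beta$, and hence is zero. Weak convergence of a bounded sequence is uniform on compact sets, and the lemma follows. ∎

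Consider

$$\langle e,(\hat K_w+t)^{-1}e\rangle^{-1}=\min\{\langle v,(\hat K_w+t)v\rangle:\langle v,e\rangle=1\}. \tag{24}$$

By (15), (16) and the definition of $\Sigma$, every $v$ satisfies

$$\langle v,(\hat K_w+t)v\rangle\ge\langle v,\gamma\rangle^2\,\Sigma+t\langle v,e\rangle^2. \tag{25}$$

Let $u$ be the minimising function in the definition of $\Sigma$. It lies in the span of the $V_i$, so it is orthogonal to $e$, and $\|u\|^2\le\Sigma/t=O_p(1)$. The function $v=u+(1-\langle u,\gamma\rangle)\hat\beta$ has $\langle v,\gamma\rangle=1$ and attains equality in (25).

Lemma 3 applies to this $v$. It gives $\langle u,\gamma\rangle\to0$, and hence $\langle v,e\rangle\to\|\beta\|$. Rescaling $v$ shows that (24) is at most $t+\{1+o_p(1)\}\Sigma/\|\beta\|^2$.

This bound is $O_p(t)$, so Lemma 3 also applies to the minimiser in (24). For that function, $\langle v,\gamma\rangle=\langle e,\gamma\rangle+o_p(1)\to1/\|\beta\|$, and (25) gives a matching lower bound.

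Let $\Lambda_n$ be the spectral measure of $\hat K_w/t_n$ at the unit vector $e$. By (19) and (23), we have shown that

$$\int\frac{\Lambda_n(dz)}{z+\tau}\to\frac1{\tau+\tau^{1-\rho}}.$$

If $\rho=1$, the limit is the Stieltjes transform of the point mass at $1$. If $\rho<1$, Stieltjes inversion shows that it is the transform of the Lamperti probability density

$$\frac{\sin(\pi\rho)}{\pi}\,\frac{z^{\rho-1}}{1+2z^\rho\cos(\pi\rho)+z^{2\rho}},\qquad z>0.$$

This law is invariant under $z\mapsto1/z$, and its distribution function is $(\pi\rho)^{-1}\arg(1+z^\rho e^{\mathrm i\pi\rho})$.

In both cases, therefore, $\Lambda_n$ converges weakly to a law $\Lambda$ with $\Lambda(y^{-b},\infty)=F(y)$ and no atom at $y^{-b}$. Since $\|\Pi_re\|^2$ lies between $\Lambda_n(\hat\omega_r/t_n,\infty)$ and $\Lambda_n[\hat\omega_r/t_n,\infty)$, results (8) and (9) imply (10).

### 5.5 The predictor

By (17), $\sum_ip_i\to\infty$. For every $\delta>0$, the weighted mean of the $U_i$ satisfies

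$$|\bar U_w|\le\delta+\delta^{-c}\,n^{-1}\sum_i|U_i|\Big/\sum_ip_i.$$

Thus $\hat\mu(\bar X_w)=\bar U_w\to0$. The weighted mean of the $V_i$ is Gaussian, with covariance at most $K$. Hence $\bar X_w$ is tight, and $\mu(\bar X_w)\to0$.

Suppose that $0<y<\infty$, and put $v=(I-\Pi_r)e$. Then $\|v\|\le1$, $\langle v,\hat K_wv\rangle\le\hat\omega_r=O_p(t_n)$, and $\langle v,e\rangle\to1-F(y)$. Lemma 3, with $G_n=x-\bar X_w$, gives

$$\langle\Pi_r\beta,x-\bar X_w\rangle=F(y)\{\mu(x)-\mu(\bar X_w)\}+o_p(1).$$

For $y=0$ or $y=\infty$ the same conclusion follows directly from (10). Since $E\{\check\mu_r(x)\mid\mathcal X\}=\mu(\bar X_w)+\langle\Pi_r\beta,x-\bar X_w\rangle$, this proves (11).

For (12), write $\check\mu_r(x)=\sum_il_iY_i$, and note that $\operatorname{var}(\epsilon_i\mid\mathcal X)\le C(w_i^{-1}+\eta_n^c)$. The sequence $t_n$ is bounded away from zero, so (3) and (9) give

$$\sum_i\frac{l_i^2}{w_i}=\frac1{\sum_iw_i}+\frac1n\sum_{k\le r}\frac{\langle x-\bar X_w,\hat\phi_k\rangle^2}{\hat\omega_k}=O_p(n^{-1}).$$

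It remains to show that $\sum_il_i^2=O_p(d^a)$. Take $\tau=1$, and let $\check\beta_r(\xi)$ be the slope in (3) computed from responses $\xi$. The singular value decomposition of the weighted, centred design gives

$$\|\check\beta_r(\xi)\|^2\le\Big(\frac1t+\frac1{\hat\omega_r}\Big)\min_{z,v}\Big\{\sum_ip_i\big(\xi_i+z+\langle v,X_i\rangle\big)^2+t\|v\|^2\Big\}.$$

For any $u$, the function $v=u-\langle u,\gamma\rangle\hat\beta$ has $\|v\|\le C\|u\|$, and $\langle v,X_i\rangle-\langle u,V_i\rangle$ does not depend on $i$. The minimum is therefore at most $C\,Q(\xi)$.

Now average over an independent standard Gaussian vector $\xi$. By Lemma 2, (17) and (18),

$$E_\xi\|\check\beta_r(\xi)\|^2=O_p\Big(t^{-1}\sum_ip_i^*\Big)=O_p(d^a).$$

Hence $\sum_il_i^2\le2+2\|x-\bar X_w\|^2\,E_\xi\|\check\beta_r(\xi)\|^2=O_p(d^a)$. This completes the proof of Theorem 3.1. ∎

### 5.6 Proof of Theorem 3.2

We use monotone limits of quadratic forms, in the spirit of Simon (1978). For integers $L\ge1$, let $\hat K^L$ be defined as in (2) with weights $\min(w_i,L)$. Let $K^L$ be its population counterpart, with weight $w^L=\min\{|\mu(X)|^{-c},L\}$.

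By (15), $\hat K_w\ge\hat K^L$. The truncated weight is a bounded Lipschitz function of the mean, so (8) and the law of large numbers give $\|\hat K^L-K^L\|\to0$. Since $0\le2-c\le1$, we also have

$$\langle\hat\beta,\hat K_w\hat\beta\rangle\le n^{-1}\sum_i|\hat\mu(X_i)|^{2-c}\to t_0\|\beta\|^2. \tag{26}$$

We pass to a subsequence along which these limits and (8) hold almost surely.

Put $J(v)=\sup_L\langle v,K^Lv\rangle$, and suppose that $J(v)<\infty$. The sets

$$\big\{z\in\mathbb R:E[w^L(z+\langle v,X\rangle)^2]\le J(v)\big\}$$

are nonempty, compact and decreasing in $L$, so they have a common point $z$. By monotone convergence, $E\{|\mu(X)|^{-c}(z+\langle v,X\rangle)^2\}\le J(v)$. Condition (13) then forces $z+\langle v,\cdot\rangle$ to be a multiple of $\mu$. Thus

$$J(v)<\infty\quad\text{implies that }v\text{ is parallel to }\beta\text{ and }J(v)\ge t_0\|v\|^2. \tag{27}$$

On the unit sphere of a $k$-dimensional subspace orthogonal to $\beta$, the forms $\langle v,K^Lv\rangle$ therefore increase to infinity. By Dini's theorem they do so uniformly. The min–max principle now gives $\hat\omega_k\to\infty$.

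Each $K^L$ is compact, so $\liminf\langle v_n,\hat K_wv_n\rangle\ge J(v)$ whenever $v_n\to v$ weakly. Take $v_n=(\hat K_w+1)^{-1}e$, where $e=\hat\beta/\|\hat\beta\|$, and put

$$\chi_n=\langle v_n,e\rangle=\langle v_n,(\hat K_w+1)v_n\rangle\le1.$$

Consider a subsequence along which $\chi_n\to\chi$ and $v_n\to v$ weakly. By (27), $v=\chi\beta/\|\beta\|$ and $\chi\ge(t_0+1)\chi^2$. Hence $\limsup\chi_n\le1/(t_0+1)$.

Let $\Lambda_n'$ be the spectral measure of $\hat K_w$ at $e$. Using (26),

$$\int\frac{(z-t_0)^2}{z+1}\,\Lambda'_n(dz)=\langle e,\hat K_we\rangle+1-2(t_0+1)+(t_0+1)^2\chi_n\le o(1).$$

So $\Lambda'_n$ concentrates at $t_0$, and the theorem follows from (8). ∎

### 5.7 Proof of Theorem 3.3

*Step 1: the ordered weights.* Let $\mathcal E$ be the event that the left side of (8) is at most $\delta_n$, where $\delta_n\to0$ sufficiently slowly. Put

$$H(h)=1_{\mathcal E}\,\#\{i:|\hat\mu(X_i)|\le h\},\qquad\mu'=\alpha'+\langle\beta',\cdot\rangle.$$

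By (14) and Gaussian tail bounds, $|\hat\mu(X_i)-\mu'(X_i)|=o(d/n)$ for $i=1,2$, outside an event of probability $O(n^{-2})$.

Given $(\alpha',\beta')$, the variables $\mu'(X_1)$ and $\mu'(X_2)$ are independent. Their density is uniformly close to that of $\mu(X)$ when $(\alpha',\beta')$ is within $2\delta_n$ of $(\alpha,\beta)$. By symmetry, for $h=zd/n$ with $z>0$ fixed,

$$EH(h)\sim2fzd,\qquad E[H(h)\{H(h)-1\}]\le\{1+o(1)\}(2fzd)^2.$$

Also $EH(h)\le Cnh$ for all $h\ge d/n$.

The displayed relations give $H(zd/n)/d\to2fz$. Hence the ordered weights satisfy $p_k\sim n^{-1}(2fn/k)^c$, uniformly in $\delta d\le k\le Ld$, for fixed $0<\delta<L$. Integrating the bound on $EH(h)$ against $h^{-c-1}$ gives

$$\sum_{k>Ld}p_k=O_p\{(Ld/n)^{1-c}\},$$

with constants that do not depend on $L$ for large $L$.

*Step 2: the assignment of weights to curves is immaterial.* Fix $t=\tau t_n$. We modify $\hat K_w$ in three stages.

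First, centre at $EX$ instead of $\bar X_w$, discard the $\lfloor\delta d\rfloor$ curves with the largest weights, and delete the first $\lfloor\delta d\rfloor$ population principal components from each remaining curve. By the rank bound, $\mathcal N_t$ changes by $O(\delta d)$.

Secondly, discard the curves whose weights have rank above $Ld$. Since $d/\log n\to\infty$, Gaussian concentration shows that, with probability tending to one, all $n$ truncated curves have squared norm at most $C(\delta d)^{1-a}$. By the trace bound and Step 1, $\mathcal N_t$ changes by $O_p(L^{1-c}\delta^{1-a}d)$.

Thirdly, replace each remaining $p_k$ by $n^{-1}(2fn/k)^c$. By monotonicity, $\mathcal N_t$ changes by $o_p(d)$.

The resulting statistic depends on the pilot only through an ordered selection of at most $Ld$ curves. For each fixed selection it has the same distribution, and equals $\sum_j\sigma_j^2/(1+\sigma_j^2)$. Here the $\sigma_j$ are the singular values of an array with at most $Ld$ rows, whose entries are independent centred normal variables with variances $O(1/d)$.

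The vector of singular values is a 1-Lipschitz function of the array in Hilbert–Schmidt norm. The statistic is therefore Lipschitz in the underlying standard normal variables, with constant $O\{(Ld)^{1/2}d^{-1/2}\}=O(1)$; compare Guionnet and Zeitouni (2000). By Gaussian concentration, it differs from its mean by more than $\nu d$ with probability at most $2\exp(-\nu^2d^2/C)$.

There are at most $n^{Ld}$ selections, and $d\log n=o(d^2)$. The deviation is thus $o_p(d)$ simultaneously for all of them.

We have shown that $\mathcal N_t(\hat K_w)/d$ is within $O(\delta)+O_p(L^{1-c}\delta^{1-a})+o_p(1)$ of a number that does not depend on the pilot. This applies in particular to the pilot $\hat\mu=\mu$, for which (22) is known. Letting $L\to\infty$ and then $\delta\to0$ proves (22), and hence (9), for the given pilot.

If $c\le2$, then $t_n=t_0$, and (10) follows from (9) and Theorem 3.2.

*Step 3: the principal component pilot.* Let $\hat\Gamma$ be the unweighted sample covariance of $X$, and $\hat\Delta$ the sample cross-covariance of $X$ and $Y$. Define $\varphi(z)=0$ for $z\le\theta_{k+1}+k^{-A}/3$ and $\varphi(z)=1/z$ for $z\ge\theta_k-k^{-A}/3$, and interpolate linearly in between. The supremum and the Lipschitz constant of $\varphi$ are both $O(k^{2A})$.

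For small $\zeta'$ we have $\|\hat\Gamma-K\|\le k^{-A}/3$ with probability $1-O(n^{-2})$, and on that event $\hat\beta=\varphi(\hat\Gamma)\hat\Delta$. A Lipschitz function of a self-adjoint operator is Lipschitz in Hilbert–Schmidt norm, with the same constant. Therefore

$$\|\hat\beta-\varphi(K)K\beta\|=O_p(k^{2A}n^{-1/2}).$$

Since $\varphi(K)K\beta\to\beta$ and $\hat\alpha=\bar Y-\langle\hat\beta,\bar X\rangle$, condition (8) holds for small $\zeta'$.

Finally, let $(\alpha',\beta')$ be the same estimator computed without the first two data pairs. For any $\nu>0$, omitting those pairs changes $\hat\Gamma$, $\hat\Delta$, $\bar X$ and $\bar Y$ by $O(n^{\nu-1})$, outside an event of probability $O(n^{-2})$. The estimator then changes by $O(k^{2A}n^{\nu-1})$. Since $r_n$ grows polynomially, (14) holds when $\zeta'$ and $\nu$ are sufficiently small. ∎
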